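\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Short Convergence Proofs for Event-Triggered Extended State Observers, with Corrected Almost Sure Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Deng, Zhou and Zhao stated convergence rates for a linear and a homogeneous event-triggered extended state observer, for an integrator chain subject to bounded and colored noises. We derive these rates without It\^o's formula or Lyapunov functions, assuming first-order growth conditions on the nonlinearities and bounded second moments of the state and input. Their mean square estimate is proved in full. Their almost sure estimates are false as printed, as three counterexamples show. We prove them with the same exponents after two corrections. First, the random constant depends on time, with tails controlled uniformly in time. For the linear observer it also depends on the gain, unless an arbitrarily small power of the gain is given up. Second, for the homogeneous observer the Hurwitz condition alone is insufficient: we require either that the exponent be close to one, or that the unperturbed error system be globally asymptotically stable.
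\end{abstract}

\begin{IEEEkeywords}
Extended state observer, event-triggering mechanism, stochastic systems, homogeneity, pathwise estimates.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ctive} disturbance rejection control \cite{Han} lumps everything unknown about a plant into one signal, the total disturbance, and cancels an estimate of it. The estimate comes from an extended state observer (ESO), so one needs to know how fast the error of the ESO decreases as its gain $r$ grows. For deterministic plants this was studied in \cite{GZ} with continuous measurements, and in \cite{HWSS} with an event-triggering mechanism (ETM).

Wu, Deng, Zhou and Zhao \cite{WDZZ} considered plants driven by bounded and colored noises, and an ETM with a dwell time. A closed-loop sequel is \cite{WDZZL}. The main results of \cite{WDZZ} are a mean square and an almost sure bound for a linear ESO (Theorem III.1 there), and an almost sure bound for a homogeneous ESO (Theorem III.2). The proofs apply It\^o's formula to the total disturbance and then to a Lyapunov function. The homogeneous case also uses a converse Lyapunov theorem \cite{Rosier}, comparison inequalities for homogeneous functions \cite{BB}, moments of order $p>2$, and stopping times. We know of no other proof.

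Our starting point is that the total disturbance need not be differentiated. To estimate the error at time $t$, we compare the observer with the value of the disturbance \emph{frozen at time $t$}. On each sample path the error then solves an ordinary differential equation $\dot z=r\Phi(z+b)$. The single input $b$ carries the sampling error, the increments of the disturbance, and the initial error. The contributions are as follows.
a) For the linear ESO, variation of constants gives the mean square bound of \cite{WDZZ} for all $r\geq1$.
b) For the homogeneous ESO, under either of the two stability conditions in Lemma \ref{contract}, iterating one contraction estimate gives the rate of \cite{WDZZ}. Second moments suffice, the transient time is any prescribed $T>0$, and the random constant depends on $t$ but not on $r$.
c) We show that the almost sure statements of \cite{WDZZ} need correction. No random constant serves all large $t$. At the stated linear rate, none serves all large $r$. Moreover, Hurwitz gains can make the homogeneous ESO diverge. We therefore prove corrected versions of these statements, and not the printed ones.

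Several ingredients are borrowed. Subtracting an additive noise to obtain an ordinary differential equation is a standard device; see \cite{Sussmann} for the pathwise point of view. Deducing accuracy from a robust contraction and its dilations is Levant's method \cite{Levant}, and noises that are small only on average are treated in \cite{LY}. Obtaining stability for exponents near one by continuity from the linear case goes back to \cite{BB,PFM}. Input-to-state stability of homogeneous differentiators is also known \cite[Proposition 5]{Moreno}, but its input is the derivative of the disturbance, which need not exist here. None of these results is invoked in our proofs.

Section II contains two elementary lemmas and the plant. Section III gives the observers and the theorems, Section IV the counterexamples, and Section V some closing comments. The theorems are proved in Appendices A and B, which do not depend on Section IV.

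\section{Problem formulation and preliminaries}

We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, $\|Z\|_2=(\E\|Z\|^2)^{1/2}$, $a\wedge b=\min\{a,b\}$, and $\langle s\rangle^\alpha=\operatorname{sign}(s)|s|^\alpha$. Solutions of differential equations are locally absolutely continuous, and they need not be unique. Statements about solutions refer to all of them.

Let $n\geq1$ and $\nu\in(\frac n{n+1},1]$. Put
\[
d=1-\nu,\qquad w_i=1-(i-1)d\quad(1\leq i\leq n+2),\qquad w=w_{n+1},
\]
so that $0<w_i\leq1$ and $0\leq d<w$. Given real gains $a_1,\dots,a_{n+1}$, define $\Phi:\mathbb{R}^{n+1}\to\mathbb{R}^{n+1}$ by
\[
\Phi_i(z)=z_{i+1}-a_i\langle z_1\rangle^{w_{i+1}},\qquad z_{n+2}:=0.
\]
For $\nu=1$ we have $\Phi(z)=Gz$, where the matrix $G$ has characteristic polynomial $s^{n+1}+a_1s^n+\dots+a_{n+1}$. Substitution shows that if $\dot z=r\Phi(z+b)$ with $r>0$, then for any $\lambda>0$ and any $s_*$ the functions
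\begin{equation}\label{scale}
\tilde z_i(s)=\lambda^{-w_i}z_i(s_*+\lambda^ds/r),\qquad
\tilde b_i(s)=\lambda^{-w_i}b_i(s_*+\lambda^ds/r)
\end{equation}
satisfy $\dot{\tilde z}=\Phi(\tilde z+\tilde b)$.

\begin{lemma}\label{compact}
Let $\Phi^m$ be fields of the above form whose gains and exponents converge to those of $\Phi$. Suppose that $\dot z^m=\Phi^m(z^m+b^m)$ on $[0,L]$, that $z^m(0)$ is bounded, and that $b^m\to0$ in $L^1(0,L)$. Then a subsequence of $z^m$ converges uniformly to a solution of $\dot z=\Phi(z)$.
\end{lemma}

\begin{proof}
Along a subsequence, $b^m\to0$ almost everywhere and $\|b^m\|\leq\bar b$ for one integrable function $\bar b$. Since $\|\Phi^m(z)\|\leq C(1+\|z\|)$, Gronwall's inequality bounds the $z^m$ uniformly. Hence $\|\dot z^m\|\leq C'(1+\bar b)$. The Arzel\`a--Ascoli theorem gives a convergent subsequence, and dominated convergence passes to the limit in the integral equation.
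\end{proof}

\begin{lemma}\label{contract}
For every Hurwitz $G$ there is a number $\nu_0(G)<1$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $G$ is Hurwitz and $\nu>\nu_0(G)$, or
\item[(b)] the origin of $\dot z=\Phi(z)$ is globally asymptotically stable.
\end{itemize}
Then there are $L,c>0$ such that solutions of $\dot z=\Phi(z+b)$ on $[0,L]$ satisfy
\begin{equation}\label{half}
\|z(0)\|\leq2\ \text{ and }\ \max_i\int_0^L|b_i|\leq c
\quad\Longrightarrow\quad\|z(L)\|\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Choose $L$ with $\|e^{LG}\|<1/2$. If \eqref{half} failed with $c=1/m$ along some sequence $\nu_m\to1$, Lemma \ref{compact} would give a solution of $\dot z=Gz$ with $\|z(0)\|\leq2$ and $\|z(L)\|\geq1$. This is impossible.

(b) Suppose that \eqref{half} fails for all $L$ and $c$. Letting $c\to0$ in Lemma \ref{compact}, we get for each integer $L\geq1$ a solution of $\dot z=\Phi(z)$ with $\|z(0)\|\leq2$ and $\|z(L)\|\geq1$. By stability it satisfies $\|z\|\geq\delta$ on $[0,L]$, with $\delta>0$ independent of $L$. Lemma \ref{compact} and a diagonal argument now give a solution with $\|z\|\geq\delta$ on $[0,\infty)$. This contradicts attractivity.
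\end{proof}

Let $B_1,B_2$ be independent standard Brownian motions with respect to a filtration $(\mathcal F_t)$. The plant of \cite{WDZZ} is
\begin{equation}\label{plant}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(t,x,v_1,v_2)+u,\qquad y=x_1 .
\end{equation}
The state $x=(x_1,\dots,x_n)$ and the input $u$ are progressively measurable. The bounded noise is $v_1(t)=\sigma(t,B_1(t))$, and the colored noise is the Ornstein--Uhlenbeck process
\begin{equation}\label{OU}
dv_2=-\alpha_1v_2\,dt+\alpha_1\sqrt{2\alpha_2}\,dB_2,\qquad\alpha_1,\alpha_2>0 .
\end{equation}
All initial values are deterministic.

\section{Linear and nonlinear event-triggered ESOs and main results}

The total disturbance is $x_{n+1}(t)=f(t,x(t),v_1(t),v_2(t))$. Both observers of \cite{WDZZ} have the form
\begin{equation}\label{ESO}
\dot{\hat x}_i=\hat x_{i+1}+a_ir^{i-n}\big\langle r^n(y(t_k)-\hat x_1)\big\rangle^{w_{i+1}}+\mathbb{I}_{\{i=n\}}u,
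\qquad t\in[t_k,t_{k+1}),
\end{equation}
for $1\leq i\leq n+1$, where $\hat x_{n+2}:=0$. The execution times are $t_1=0$ and
\begin{equation}\label{ETM}
t_{k+1}=\inf\{t\geq t_k+\tau:\ |y(t)-y(t_k)|\geq\theta r^{-n-q}\},\qquad\tau=\epsilon r^{-n-q},
\end{equation}
with arbitrary $\theta,\epsilon>0$. The \emph{linear ESO} has $\nu=1$ and $q=1/2$. The \emph{nonlinear ESO} has $\nu<1$ and $q=1/w$.

Each assumption below follows from the assumption of the same name in \cite{WDZZ}.

\textbf{Assumption (A1).} The function $f$ is $C^1$, and for some continuous function $\beta$,
\[
|f|+|\partial_tf|+|\partial_{v_1}f|\leq\beta(v_1)(1+\|x\|+|v_2|),\qquad
\sum_{i=1}^n|\partial_{x_i}f|+|\partial_{v_2}f|\leq\beta(v_1).
\]

\textbf{Assumption (A2).} The function $\sigma$ is bounded and Lipschitz.

\textbf{Assumption (A3).} $\sup_{t\geq0}\E(\|x(t)\|^2+|u(t)|^2)<\infty$.

From now on, $C$ denotes constants that may depend on the plant, the initial values and the fixed parameters (including $T$, $\gamma$ and $\mu$ below), but not on $t$, $r$ or the sample path. For $\gamma\in(0,1/2)$, set
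\begin{equation}\label{K}
K_\gamma(t)=1+|x_{n+1}(t)|+\int_0^t\frac{|x_{n+1}(t-s)-x_{n+1}(t)|+(1\wedge\sqrt s)\,|\dot y(t-s)|}{s^{1+\gamma}}\,ds .
\end{equation}
This process is determined by the plant, so it does not depend on $r$. Lemma \ref{moments} in Appendix A shows that, under (A1)--(A3),
\begin{equation}\label{Kbound}
\sup_{t\geq0}\E K_\gamma(t)^2<\infty .
\end{equation}

\begin{theorem}\label{linear}
Assume (A1)--(A3), let $G$ be Hurwitz, and fix any initial values and any $T>0$. There is a constant $\Theta$ such that the linear ESO satisfies the following for all $r\geq1$, $t\geq T$ and $1\leq i\leq n+1$.
\begin{itemize}
\item[(i)] $\E|x_i(t)-\hat x_i(t)|^2\leq\Theta\,r^{-(2n+3-2i)}$.
\item[(ii)] $|x_i(t)-\hat x_i(t)|\leq\Theta_{t,r}\,r^{-(n+\frac32-i)}$ a.s., for a positive random variable $\Theta_{t,r}$ with $\E\Theta_{t,r}^2\leq\Theta$.
\item[(iii)] For each $\gamma\in(0,1/2)$, almost surely, $|x_i(t)-\hat x_i(t)|\leq CK_\gamma(t)\,r^{-(n+1+\gamma-i)}$ for all such $r$ and $t$ at once.
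\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

\begin{theorem}\label{nonlinear}
Assume (A1)--(A3). Let $\nu\in(\frac n{n+1},1)$, and assume (a) or (b) of Lemma \ref{contract}. Fix any initial values, any $T>0$ and any $\mu>2w$. Then, almost surely, the nonlinear ESO satisfies
\begin{equation}\label{rate}
|x_i(t)-\hat x_i(t)|\leq\frac{\Xi_i(t)}{r^{\,n+1+\frac{(i-1)\nu-(i-2)}{\mu-1+\nu}-i}},
\qquad
\Xi_i(t)=\big(CK_{w/\mu}(t)\big)^{\frac{\mu w_i}{w(\mu-d)}},
\end{equation}
for all $r\geq1$, $t\geq T$ and $1\leq i\leq n+1$. The variables $\Xi_i(t)$ do not depend on $r$, and $\sup_{t\geq T}P\{\Xi_i(t)>R\}\to0$ as $R\to\infty$.
\end{theorem}

\begin{proof}
The proof is given in Appendix B.
\end{proof}

\begin{remark}
Theorem \ref{linear}(i) contains \cite[Theorem III.1(i)]{WDZZ}. The exponents in Theorem \ref{linear}(ii) and in \eqref{rate} are exactly those of \cite{WDZZ}. For the nonlinear ESO, that paper assumes a bounded moment of $x$ of some order $p>2$, restricts $\nu$ to a subinterval of $(\frac n{n+1},1)$ and $\mu$ to $(\max\{1,2w\},2w+d)$, takes $r$ large, and allows a random transient time of finite mean. Theorem \ref{nonlinear} needs none of these restrictions.
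\end{remark}

\begin{remark}
Our statements are weaker than the printed ones in two respects.

First, \cite{WDZZ} asserts that one random constant works for all large $t$ and $r$. The Borel--Cantelli argument there is applied at a fixed pair $(t,r)$, so it yields a constant that depends on that pair. Examples \ref{ex1} and \ref{ex2} show that the dependence which remains in our theorems cannot be removed. For $n\geq2$, however, $K_\gamma$ is almost surely locally bounded (Lemma \ref{moments}). On each bounded time interval, one random constant then serves all $t$ and $r$ in Theorem \ref{linear}(iii) and Theorem \ref{nonlinear}.

Second, \cite{WDZZ} assumes only that $G$ is Hurwitz. Its proof also needs (b), which it obtains from \cite[Lemma II.4]{WDZZ}. Example \ref{ex3} shows that both that lemma and the theorem fail in this generality.
\end{remark}

\section{Counterexamples}

Define the scaled error $\eta=(\eta_1,\dots,\eta_{n+1})^\top$ by
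\begin{equation}\label{eta}
\eta_i=r^{n+1-i}(x_i-\hat x_i).
\end{equation}
In each example $\sigma=0$, $x(0)=0$ and $u=-x_{n+1}$. Thus $x\equiv0$, there is no sampling error, and Assumptions (A1)--(A4) of \cite{WDZZ} hold. With $\mathbf e=(0,\dots,0,1)^\top$, subtracting \eqref{ESO} from \eqref{plant} gives $d\eta=r\Phi(\eta)\,dt+\mathbf e\,dx_{n+1}$.

\begin{example}[No constant serves all times]\label{ex1}
Take $f=v_2$, either observer, and any $r$. On the event that $\eta$ is bounded on some half-line, $\dot{\hat x}_{n+1}=ra_{n+1}\langle\eta_1\rangle^{w_{n+2}}$ is bounded. As $v_2=\eta_{n+1}+\hat x_{n+1}$, the sequence $v_2(m+1)-v_2(m)$ is then bounded too. But given $\mathcal F_m$, its $m$th term is Gaussian with a fixed positive variance. The probability that its first $k$ terms lie in $[-R,R]$ is therefore at most $p_R^k$, for some $p_R<1$. Hence $\eta$ is almost surely unbounded on every half-line.
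\end{example}

\begin{example}[No constant serves all gains in Theorem \ref{linear}(ii)]\label{ex2}
Take $f=v_2$, the linear ESO with $G$ Hurwitz, and zero initial values. Fix $t>0$, and put $k(s)=\mathbf e^\top e^{sG}\mathbf e$. This function decays exponentially, and $k(0)=1$. By \eqref{OU}, the variable
\[
Z_r:=\sqrt r\,\eta_{n+1}(t)=\sqrt r\int_0^tk(r(t-s))\,dv_2(s)
\]
differs by $O(r^{-1/2})$ in $\|\cdot\|_2$ from $I_r=\alpha_1\sqrt{2\alpha_2r}\int_0^tk(r(t-s))\,dB_2(s)$. The $I_r$ are centered and jointly Gaussian, with
\[
\E I_r^2\to\varsigma^2:=2\alpha_1^2\alpha_2\int_0^\infty k^2>0,\qquad
|\E I_rI_{r'}|\leq C\frac{\sqrt{rr'}}{r+r'} .
\]
So as $r\to\infty$, the vector $(Z_r,Z_{r^2},\dots,Z_{r^m})$ converges in law to $m$ independent copies of $Z\sim N(0,\varsigma^2)$. For any $r^*$ and $R$, the probability that $|Z_r|\leq R$ for all integers $r\geq r^*$ is thus at most $P\{|Z|\leq R\}^m$, for every $m$. Hence $\sup_{r\geq r^*}|Z_r|=\infty$ almost surely.
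\end{example}

\begin{example}[Hurwitz gains do not suffice]\label{ex3}
Let $n=3$ and fix any $\nu\in(3/4,1)$. This includes every exponent that \cite[Theorem III.2]{WDZZ} allows for $n=3$. Take
\[
(a_1,a_2,a_3,a_4)=(2\delta,\,2+\delta^2,\,2\delta,\,1).
\]
The characteristic polynomial of $G$ is $(s^2+\delta s+1)^2$, so $G$ is Hurwitz for all $\delta>0$. Put $W(z)=z_2z_3-z_1z_4$, $\rho(z)=\max_i|z_i|^{1/w_i}$ and $\alpha=1-2d\in(1/2,1)$.

First let $\delta=0$. Along $\dot z=\Phi(z)$ we have
\[
\ddot z_1=z_3-2\langle z_1\rangle^\alpha,\qquad
\ddot z_3=-\langle z_1\rangle^{2\alpha-1},\qquad
\dot W=(z_3-\langle z_1\rangle^\alpha)^2 .
\]
Suppose that $z_3=\langle z_1\rangle^\alpha$ throughout $[0,1]$. On an interval where $z_1>0$, we get $\ddot z_1=-z_1^\alpha$ and $(z_1^\alpha)''=-z_1^{2\alpha-1}$. Expanding the second identity and using the first gives $\alpha\dot z_1^2=z_1^{\alpha+1}$, because $\alpha\neq1$. Thus $\dot z_1\neq0$, and differentiation gives $2\alpha\ddot z_1=(\alpha+1)z_1^\alpha>0$, a contradiction. The case $z_1<0$ is symmetric. So $z_1\equiv0$, which forces $z\equiv0$. We conclude that $W(z(1))>W(z(0))$ whenever $\rho(z(0))=1$.

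It follows that for some $\delta>0$, all solutions with the corresponding gains satisfy
\[
\rho(z(0))=1\quad\Longrightarrow\quad W(z(1))\geq W(z(0))+\delta .
\]
Otherwise Lemma \ref{compact}, with $\delta=1/m$, would contradict the previous paragraph. Fix this $\delta$. Since $w_2+w_3=w_1+w_4=2-3d$, we have $W\leq2\rho^{2-3d}$. If $W(z(s))>0$ and $\lambda=\rho(z(s))$, the scaling \eqref{scale} gives
\[
W(z(s+\lambda^d))\geq W(z(s))+\delta\lambda^{2-3d}\geq(1+\delta/2)\,W(z(s)).
\]
By iteration, every solution with $W(z(0))>0$ is unbounded.

Now take $f=0$ and $\hat x(0)=(0,1,1,0)$. Then $\dot\eta=r\Phi(\eta)$ and $W(\eta(0))=r^3>0$. The plant is at rest and free of noise, yet the error is unbounded in time for every $r$.
\end{example}

\section{Concluding remarks}

Once the total disturbance is frozen at the time of observation, probability is needed only for the increment estimate \eqref{incr}. The remaining work is variation of constants for the linear ESO and a dyadic induction for the nonlinear one. The argument also explains the parameter $\mu$, which enters \cite{WDZZ} as the degree of a Lyapunov function. Here $w/\mu$ is a H\"older exponent of the disturbance, and $\mu>2w$ is the Brownian restriction $w/\mu<1/2$. The constants obtained by compactness are not explicit, and we do not determine which gains satisfy condition (b) for a given $\nu$.

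\section*{Appendix A: Proof of Theorem \ref{linear}}

Steps 1 and 2 apply to both observers, as does Lemma \ref{average} in Step 4.

\emph{Step 1: the increments of the disturbance.}

\begin{lemma}\label{moments}
Under (A1)--(A3), for $0\leq s\leq t$,
\begin{equation}\label{incr}
\|x_{n+1}(t)\|_2+\|\dot y(t)\|_2\leq C,\qquad
\|x_{n+1}(t)-x_{n+1}(s)\|_2\leq C\big(1\wedge\sqrt{t-s}\big).
\end{equation}
Moreover \eqref{Kbound} holds. If $n\geq2$, then $K_\gamma$ is almost surely bounded on bounded intervals.
\end{lemma}

\begin{proof}
The noise $v_1$ is bounded, and the Ornstein--Uhlenbeck process satisfies $\|v_2(t)\|_2\leq C$. So (A1) and (A3) bound $\|x_{n+1}(t)\|_2$, and then \eqref{plant} bounds $\|\dot x(t)\|_2$. This proves \eqref{incr}, except for increments with $t-s\leq1$. Apply the mean value theorem to $f$, first in $(t,v_1)$ and then in $(x,v_2)$:
\begin{align}\label{mvt}
|x_{n+1}(t)-x_{n+1}(s)|\leq{}&C\big(1+\|x(s)\|+|v_2(s)|\big)\big(t-s+|B_1(t)-B_1(s)|\big)\notag\\
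&+C\|x(t)-x(s)\|+C|v_2(t)-v_2(s)| .
\end{align}
The two factors in the first term are independent. Also $\|x(t)-x(s)\|_2\leq C(t-s)$, and \eqref{OU} gives $\|v_2(t)-v_2(s)\|_2\leq C\sqrt{t-s}$ for $t-s\leq1$. This proves \eqref{incr}. Minkowski's inequality then gives
\[
\|K_\gamma(t)\|_2\leq C+C\int_0^\infty(1\wedge\sqrt s)\,s^{-1-\gamma}\,ds<\infty .
\]
Finally, almost surely $\dot x$ is locally square integrable, so $x$, like $B_1$ and $v_2$, is locally H\"older of every order below $1/2$. By \eqref{mvt}, so is $x_{n+1}$. If $n\geq2$, then $\dot y=x_2$ is continuous, and \eqref{K} is locally bounded.
\end{proof}

\emph{Step 2: the error equation.}
Fix $t\geq T$ and $r\geq1$, and let $\eta$ be as in \eqref{eta}. For $0\leq s\leq t$, with $k$ determined by $s\in[t_k,t_{k+1})$, set
\[
\kappa(s)=r^n(y(t_k)-y(s)),\qquad \xi(s)=x_{n+1}(s)-x_{n+1}(t),
\]
\[
z(s)=\big(\eta_1(s),\dots,\eta_n(s),\,x_{n+1}(t)-\hat x_{n+1}(s)\big)^\top,\qquad
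b(s)=(\kappa(s),0,\dots,0,\xi(s))^\top .
\]
The first component of $z+b$ is $r^n(y(t_k)-\hat x_1)$, and the others are $\eta_2,\dots,\eta_{n+1}$. Hence \eqref{plant} and \eqref{ESO} give
\begin{equation}\label{ode}
\dot z=r\Phi(z+b),\qquad z(t)=\eta(t).
\end{equation}
For $s<0$, put $z(s)=z(0)$ and $b(s)=-z(0)$. Since $\Phi(0)=0$, the function $z$ is now a bounded solution of \eqref{ode} on $(-\infty,t]$. Its initial value satisfies
\begin{equation}\label{init}
|z_i(0)|\leq Cr^{n+1-i}(1+|x_{n+1}(t)|).
\end{equation}

Extend $\kappa$, $\xi$ and $\dot y$ by zero to negative times. If $s\in[t_k,t_{k+1})$, then by \eqref{ETM} either $|y(s)-y(t_k)|<\theta r^{-n-q}$ or $s-t_k<\tau$. Since $r^n=\epsilon r^{-q}/\tau$, in both cases
\begin{equation}\label{kappa}
|\kappa(s)|\leq r^{-q}\Big(\theta+\frac\epsilon\tau\int_{s-\tau}^s|\dot y|\Big).
\end{equation}

\emph{Step 3: proof of (i) and (ii).}
Let $\nu=1$ and $q=1/2$, and choose $g>0$ with $\|e^{sG}\|\leq Ce^{-gs}$ for $s\geq0$. As $z$ is bounded, variation of constants in \eqref{ode} gives
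\begin{equation}\label{voc}
\|\eta(t)\|=\Big\|\int_0^\infty re^{rsG}G\,b(t-s)\,ds\Big\|\leq C\int_0^\infty re^{-grs}\|b(t-s)\|\,ds .
\end{equation}
By \eqref{incr}, \eqref{init} and \eqref{kappa}, $\|b(t-s)\|_2$ is at most $C(r^{-1/2}+\sqrt s)$ for $s\leq t$, and at most $Cr^n$ for $s>t$. Minkowski's inequality yields
\[
\|\eta(t)\|_2\leq Cr^{-1/2}+Cr^ne^{-grT}\leq Cr^{-1/2}.
\]
By \eqref{eta}, this proves (i). It also proves (ii), with $\Theta_{t,r}=1+\sqrt r\,\|\eta(t)\|$.

\emph{Step 4: a pathwise bound on the input, and proof of (iii).}

\begin{lemma}\label{average}
For either observer, put $K=K_\gamma(t)$ and $h_*=r^{-(n+q)/(n+1/2)}$. Then for all $h\geq h_*$ and $1\leq i\leq n+1$,
\[
\frac1h\int_{t-h}^t|b_i|\leq CKh^\gamma(rh)^{n+1-i},
\]
with $C$ independent of $h$.
\end{lemma}

\begin{proof}
Negative times contribute only if $h>T$, and then \eqref{init} bounds their contribution as required. It remains to treat $\xi$ and $\kappa$. By \eqref{K}, for every $h>0$,
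\[
\int_{t-h}^t|\xi|\leq Kh^{1+\gamma},\qquad
\int_{t-h}^t|\dot y|\leq Kh^{1+\gamma}(1+h^{-1/2}).
\]
The first inequality settles $i=n+1$. For $i=1$, note that $h_*\leq1\wedge h$, so $\tau=\epsilon h_*^{n+1/2}\leq\epsilon h$. Integrate \eqref{kappa}, and use Fubini's theorem and $Kh^\gamma(1+h^{-1/2})\geq1$:
\[
\frac1h\int_{t-h}^t|\kappa|
\leq r^{-q}\Big(\theta+\frac\epsilon h\int_{t-(1+\epsilon)h}^t|\dot y|\Big)
\leq CKh^\gamma\,r^{-q}(1+h^{-1/2}).
\]
Finally, $r^{-q}(1+h^{-1/2})=r^nh_*^{n+1/2}(1+h^{-1/2})\leq2(rh)^n$.
\end{proof}

For the linear ESO, $h_*=1/r$. Split \eqref{voc} into intervals of length $1/r$, and apply Lemma \ref{average} with $h=m/r$:
\[
\|\eta(t)\|\leq C\sum_{m\geq1}re^{-gm}\int_{t-m/r}^t\|b\|
\leq CKr^{-\gamma}\sum_{m\geq1}e^{-gm}m^{n+1+\gamma}.
\]
The series converges, which proves (iii).\hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{nonlinear}}

Put $\gamma=w/\mu\in(0,1/2)$. Fix $t\geq T$, $r\geq1$ and a sample path. We may assume that $K=K_\gamma(t)$ is finite. Let $z,b$ be as in Step 2 of Appendix A, and let $L,c$ be as in Lemma \ref{contract}. With a constant $C_*\geq1$ to be chosen, define
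\[
\lambda_0=(C_*Kr^{-\gamma})^{1/(w-\gamma d)},\qquad\lambda_j=2^j\lambda_0,\qquad
s_0=t,\qquad s_{j+1}=s_j-L\lambda_j^d/r .
\]
We claim that
\begin{equation}\label{claim}
|z_i(s_j)|\leq\lambda_j^{w_i}\qquad(1\leq i\leq n+1,\ j\geq0).
\end{equation}
This holds for all large $j$, because $z$ is bounded. So it suffices to pass from $j+1$ to $j$.

Let $A=\max\{1,L/(1-2^{-d})\}$ and $h=A\lambda_j^d/r$. Summing a geometric series shows that $[s_{j+1},s_j]\subset[t-h,t]$. Since $A,C_*,K\geq1$ and $\gamma<1/2$,
\[
h\geq r^{-w/(w-\gamma d)}\geq r^{-2w/(2w-d)}\geq h_* .
\]
The last inequality holds because $q=1/w$ and $(n+\frac1w)(2w-d)-2w(n+\frac12)=1-\frac dw>0$.

Apply the scaling \eqref{scale} with $\lambda=\lambda_j$ and $s_*=s_{j+1}$. The induction hypothesis gives $|\tilde z_i(0)|\leq2^{w_i}\leq2$. By Lemma \ref{average} and the identity $w_i-(n+1-i)d=w$,
\[
\int_0^L|\tilde b_i|\leq\frac{A\lambda_j^{-w_i}}h\int_{t-h}^t|b_i|
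\leq C_1Kr^{-\gamma}\lambda_j^{-(w-\gamma d)}\leq\frac{C_1}{C_*},
\]
where $C_1$ does not depend on $C_*$, $j$, $t$, $r$ or the path. Choose $C_*=\max\{1,C_1/c\}$. Then \eqref{half} gives $\|\tilde z(L)\|\leq1$, which is \eqref{claim} for $j$.

At $j=0$, since $\gamma/(w-\gamma d)=1/(\mu-d)$, the claim reads
\[
|\eta_i(t)|\leq\lambda_0^{w_i}=(C_*K)^{\frac{\mu w_i}{w(\mu-d)}}\;r^{-\frac{w_i}{\mu-d}} .
\]
By \eqref{eta}, this is \eqref{rate}. The uniform tail bound for $\Xi_i(t)$ follows from \eqref{Kbound} and Chebyshev's inequality.\hfill$\square$

\end{document}
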